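# TRUST-REGION COMPLEXITY OF TURN CLASSES IN MULTI-TURN ON-POLICY DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Turn-level reweighting of on-policy distillation sorts the turns of an agent into classes and gives each class a weight. Natural-gradient calibration finds the best weights for given classes and a single update in a KL trust region. We ask what the classes are worth over a whole run. With $K$ classes fixed before training and a horizon of $M$ turns, we count the updates of divergence at most $\Delta$ needed to approach the reward of the teacher. One class needs $\Theta(\sqrt{M/\Delta})$ updates in the worst case, and so does any number of classes built from the turn index and the last few responses. For every fixed $K\ge2$, the best classes need

$$\Theta\Big(\log M+\log^{(2K-3)}M\,\sqrt{\log^{(2K-2)}M\,\big/\,\Delta}\Big)$$

updates, where $\log^{(j)}$ is the $j$-fold logarithm. A second class thus improves the dependence on the horizon exponentially, and each further class applies two more logarithms to the second term. At a fixed radius, three classes are necessary and sufficient to match a separate weight for every state. Matching it at all radii takes $(\frac12+o(1))\log^*M$ classes. The optimal classes are stages of a sequential test on the log-ratio, trained from last to first without the return. The lower bound covers every class map and every weight rule, and both bounds use the exact divergence over rollouts.

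## 1 INTRODUCTION

In on-policy distillation (OPD), a student generates rollouts and a teacher scores each of their tokens (Agarwal et al., 2024; Gu et al., 2024). An agent's rollout consists of turns, and the loss can weight them differently. TACT (Anonymous, 2027) derives the weights from a trust region. Within a class of turns, its weight is the covariance of the distillation signal with the return over the variance of the signal. The nonnegative parts of these weights maximize the first-order reward of one update.

That analysis takes the classes as given. TACT forms at most thirteen of them from the call index and the feedback on the previous call, and treats their number as a compromise between resolution and estimation error. Classes also have an effect that one update does not reveal. The trust region charges a class in proportion to how often the student visits it, and training one class changes the visits to the others. A run can therefore train a class while it is cheap and send rollouts into it afterwards.

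We ask how many updates this can save with $K$ classes, and we answer up to constant factors.

- We construct classes that reduce the count from order $\sqrt M$ to order $\log M\sqrt{\log\log M}$ with two classes and to order $\log M$ with three. The construction works in every environment, for every student and teacher with bounded log-ratios.
- We prove a matching lower bound for every fixed $K$, uniformly over small radii, against arbitrary partitions of the histories.
- We show that classes of bounded memory, including those of TACT and all depth schedules, remain at order $\sqrt M$ whatever their weights.

## 2 RELATED WORK

**Turn-level reweighting.** The classes, the weight cap, and the trust region over rollouts come from TACT. Its guarantees concern one update, and it names the effect of moved states as future work. IW-OPD derives prefix-ratio weights from one KL-constrained step (Xie et al., 2026). TurnOPD and ReOPD allocate supervision by depth (Zhou et al., 2026; Liao et al., 2026). TCOD includes a curriculum that trains late turns first (Wang et al., 2026), an order familiar from policy search by dynamic programming (Bagnell et al., 2003). Other methods stop or redirect a rollout when a teacher–student statistic crosses a threshold (Xin et al., 2026; He et al., 2026; see Song & Zheng, 2026), and our two-class rule is of this kind. Recent theory of OPD studies statistical guarantees and gradient dynamics (Sriraman et al., 2026; Liu et al., 2026; Strauss et al., 2026). We know of no earlier bound on the number of trust-region updates as a function of the number of classes.

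**Short paths between distributions.** The number of small KL steps along a path is governed by its Fisher length (Crooks, 2007). Geometric annealing slows with the dimension (Neal, 2001), while unrestricted paths can have bounded length (Gelman & Meng, 1998; Chehab et al., 2023). The result closest to ours is that of Syed et al. (2021). For two Gaussians, varying the variance along with the mean reduces a tempering cost from linear to logarithmic in their separation. We treat general autoregressive pairs, allow only moves toward the teacher, and find the optimum for every number of controls.

**Sequential tests.** Our test adapts the iterated-logarithm boundaries of Darling & Robbins (1967), using the usual union bound over variance scales (Howard et al., 2021). Lemma 3 adapts the argument by which Farrell (1964) showed such boundaries to be necessary. The nesting of tests, and the induction that removes one class for two logarithms, are the new steps.

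## 3 THE NUMBER OF UPDATES IN A RUN

### 3.1 REWEIGHTING AS A PATH OF MIXTURES

A rollout has at most $M$ turns. At turn $m$ the state is the full history, the policy draws a block $a_m$ token by token, and the environment responds through an arbitrary kernel. The set of rollouts is finite, the return lies in $[0,1]$, and $\eta$ denotes its expectation. The initial student $p$ and the teacher $q$ are functions of the prefix $c_t$ and have a common support. A privileged hint is allowed if the task input determines it.

Write $\ell(y\mid c)=\log q(y\mid c)-\log p(y\mid c)$. In place of clipping the signal, we assume that for a constant $L\ge2$ every block satisfies

$$\sum_{t\in a_m}\Big(\max_y\ell(y\mid c_t)-\min_y\ell(y\mid c_t)\Big)\le L,\tag{1}$$

and we set $B=e^L$.

A *class map* assigns one of $K$ labels to each state and stays fixed during training. An update chooses weights $w_k\in[0,1/(2L)]$, which is the cap of TACT. At every position of a turn of class $k$ it sets

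$$\pi^+(y\mid c)\propto\pi(y\mid c)^{1-w_k}\,q(y\mid c)^{w_k}.\tag{2}$$

This is the natural-gradient step of the weighted matching loss in the logits. It equals the block-level tilt analyzed for TACT when blocks have one token, and agrees with it to first order otherwise. The update is *admissible* if the rollout laws satisfy $\mathrm{KL}(P^+\|P)\le\Delta$.

Let $v_t$ be the variance of $\ell(\cdot\mid c_t)$ under the teacher, and let $W_k$ be the sum of $v_t$ over the class-$k$ positions of a rollout.

**Lemma 1** (Step and divergence)**.** *Every iterate has the form $\pi_\lambda\propto p^{1-\lambda_k}q^{\lambda_k}$ on class $k$, with $\lambda\in[0,1]^K$. A run starts at $\lambda=0$ and follows $1-\lambda_k^+=(1-w_k)(1-\lambda_k)$. The rollout laws obey*

$$\mathrm{KL}(P_{\lambda'}\|P_\lambda)\le\frac B2\sum_k(\lambda'_k-\lambda_k)^2\,\mathbb E_{\lambda'}[W_k].\tag{3}$$

Appendix A proves the lemma. The expectation depends on all coordinates of $\lambda'$, which is how one class changes the price of another.

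### 3.2 TWO LOGARITHMS PER CLASS

Fix $\varepsilon\in(0,\frac12)$. A run is *successful* if it ends with reward at least $\eta(q)-\varepsilon$. For each instance, take the fewest admissible updates in a successful run, over all maps with $K$ classes and all weights. Let $n^\star_K(M,\Delta)$ be the supremum of this number over instances. Define $n^\star_\infty$ likewise, with one class per state.

Logarithms are natural, $\log^{(0)}M=M$, and $\log^*M$ is the number of logarithms needed to bring $M$ to at most one. Put

$$\Phi(h)=\log h\,\sqrt{\log\log h}.$$

**Theorem 1** (Updates with $K$ classes)**.** *Fix $L$, $\varepsilon$, and $K\ge2$. There are $M_0$ and $\Delta_0>0$ such that, uniformly over $M\ge M_0$ and $0<\Delta\le\Delta_0$,*

$$n^\star_1=\Theta\Big(\sqrt{M/\Delta}\Big),\qquad n^\star_K=\Theta\Big(\log M+\frac{\Phi(\log^{(2K-4)}M)}{\sqrt\Delta}\Big).\tag{4}$$

The term $\log M$ comes from the weight cap and the other term from the trust region. Only the latter depends on $K$, and it eventually stops improving.

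**Theorem 2** (Classes that match per-state weights)**.** *For large $M$ and $0<\Delta\le1$, $n^\star_\infty=\Theta(\log M+\Delta^{-1/2})$. At most $\frac12\log^*M+2$ classes attain this order at all radii, with constants depending only on $L$ and $\varepsilon$. Any number of classes $K(M)$ that does so satisfies $K(M)\ge(\frac12-o(1))\log^*M$.*

## 4 STAIR: CLASSES FROM SEQUENTIAL TESTS

The upper bounds come from ***S**equential **T**ests, **A**djusted **I**n **R**everse* (STAIR). Its classes record how long a rollout has remained plausible as a rollout of the teacher.

### 4.1 ONE STAGE

Center the log-ratio under the teacher and reverse its sign:

$$x_t=\mathrm{KL}\big(q(\cdot\mid c_t)\,\|\,p(\cdot\mid c_t)\big)-\ell(y_t\mid c_t).$$

A *stage* with budget $H$ starts at a turn boundary and accumulates $X=\sum x_t$ and $W=\sum v_t$ from zero. Let $z=\log\log H$. After each turn, the stage *fails* if

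$$X>2B\sqrt{z(W+z)}.\tag{5}$$

Otherwise it *passes* if $W\ge H$ and continues if $W<H$. It also stops when the rollout ends.

**Lemma 2** (One stage)**.** *Let $H$ be large enough in terms of $L$. From any starting state:*

*(a) under the teacher, the stage fails with probability at most $1/\log H$;*

*(b) the final $W$ is at most $2H$, and under a mixture with coefficient $\lambda<1$ its mean is at most $18B^4z/(1-\lambda)^2$;*

*(c) under the initial student, the stage passes with probability at most $e^{-H/(4B)}$.*

A weight $w$ moves $\lambda$ by $w(1-\lambda)$. By (b), the factor $1-\lambda$ cancels in Eq. (3), so an update of the stage costs $O(w^2\log\log H)$ throughout training. With $H$ of order $M$ this gives the bound for two classes. By (c), a preceding stage of budget $O(\log\log H)$ makes the long stage rare enough that its cost becomes negligible. It then remains to train the short stage, whose budget is two logarithms smaller.

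### 4.2 NESTED STAGES AND THE GUARANTEE

> **Algorithm 1** STAIR with $K\ge2$ classes
>
> **Budgets.** Set $H_{K-1}=2BM$ and $H_{j-1}=24B\log\log H_j$ for $j=K-1,\dots,2$.
>
> **Classes.** Stage 1 starts at the first turn, and stage $j+1$ starts when stage $j$ passes. Stage $j$ has budget $H_j$, and its turns have class $j$. All turns after a failure have class 0.
>
> **Weights.** Set $\rho_1=1$ and $\rho_j=(\log H_j)^{-6}$ for $j\ge2$. Set
> $$w_j=\min\Big\{\frac1{2L},\ \sqrt{\frac{\Delta}{36B^5\rho_j\log\log H_j}}\Big\}.$$
>
> **Run.** For $j=K-1$ down to $1$, make $\lceil w_j^{-1}\log H_j\rceil$ updates with weight $w_j$ on class $j$ and weight zero elsewhere.

The class of a turn depends only on earlier turns, so it is a function of the state. Class 0 is never trained. It may contain almost every turn at the start, but the final student rarely enters it.

**Proposition 1** (Guarantee of STAIR)**.** *There are $H_0(L,\varepsilon)$ and $C(L)$, independent of $K$, with the following property. If $H_1\ge H_0$, then every update of Algorithm 1 is admissible, there are at most $C(\log M+\Phi(H_1)/\sqrt\Delta)$ updates, and the final rollout law is within $\varepsilon$ of the teacher's in total variation.*

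The run is therefore successful for every return. Appendix B proves the lemma, the proposition, and the resulting upper bounds.

## 5 LOWER BOUNDS

### 5.1 SETUP

All lower bounds use the *coin environment*. It has $M$ turns of one token $y_m\in\{0,1\}$, and the response reports that token as the exit status. At every state $p(1)=\frac13$ and $q(1)=\frac23$. With $S_m=y_1+\dots+y_m$, the return is

$$R=\mathbf 1\big\{S_m\ge\tfrac23m-m^{2/3}\text{ for all }\sqrt M\le m\le M\big\}.$$

By Hoeffding's inequality the teacher fails with probability at most $\sum_{m\ge\sqrt M}e^{-2m^{1/3}}=o(1)$. For large $M$, every successful run therefore ends with $\eta\ge\frac12$.

### 5.2 MAIN RESULTS

**Proposition 2** (Arbitrary classes)**.** *On the coin environment with large $M$, every successful run has $\Omega(\log M+\Delta^{-1/2})$ updates. For fixed $K\ge2$ and $\Delta\le\Delta_0(K)$, a successful run with $K$ classes has $\Omega(\Phi(\log^{(2K-4)}M)/\sqrt\Delta)$ updates.*

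The proof, in Appendices C to E, shows that every run must pay for something like the nested stages. To make a rare event likely, a run must make long visits to some class likely. That class can barely move while such visits have appreciable probability. The remaining classes must therefore make those visits likely, which is the same problem with one class fewer and a parameter two logarithms smaller.

**Proposition 3** (Classes of bounded memory)**.** *Suppose the class of a turn depends only on its index and the preceding $b$ turns. On the coin environment with large $M$, every successful run has at least $c_b\sqrt{M/\Delta}$ updates, where $c_b>0$ does not depend on the number of classes.*

Depth schedules have $b=0$, and the classes of TACT have $b=1$ in this environment. Table 1 collects the results.

Table 1: Worst-case number of updates under the best weights. Every entry is tight up to constants.

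| Classes | Updates |
|---|---|
| one class | $\sqrt{M/\Delta}$ |
| any number, with bounded memory | $\sqrt{M/\Delta}$ |
| best two | $\log M\,\sqrt{\log\log M/\Delta}$ |
| best three | $\log M+\log^{(3)}M\,\sqrt{\log^{(4)}M/\Delta}$ |
| best four | $\log M+\log^{(5)}M\,\sqrt{\log^{(6)}M/\Delta}$ |
| one per state | $\log M+1/\sqrt\Delta$ |

## 6 CONCLUSION

We determined how many trust-region updates reweighted distillation needs with a given number of classes. In the worst case, refining classes by depth or recent feedback changes only constants, while one bit recording whether the rollout still resembles the teacher gives an exponential saving. Whether calibrated weights on the classes of STAIR retain this saving remains open.

# Appendix

## A STEP AND DIVERGENCE OF THE REWEIGHTING

**Exponential family.** Fix a prefix and let $\psi(\lambda)=\log\mathbb E_p[e^{\lambda\ell}]$. Then $\pi_\lambda=p\,e^{\lambda\ell-\psi(\lambda)}$ and

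$$\psi(0)=\psi(1)=0,\qquad\psi'(1)=\mathrm{KL}(q\|p),\qquad\psi''(1)=v.$$

The derivatives $\psi''$ and $\psi'''$ are the second and third central moments of $\ell$ under $\pi_\lambda$. Eq. (1) gives $|\psi'''|\le L\psi''$, and hence

$$v/B\le\psi''(\lambda)\le Bv\qquad(0\le\lambda\le1).\tag{6}$$

Eq. (1) also gives $\sum v_t\le L^2/4\le B$ and $\sum|x_t|\le L\le B$ over each turn.

**Proof of Lemma 1.** Substituting $\pi_\lambda$ into Eq. (2) gives the recursion. At one prefix,

$$\mathrm{KL}(\pi_{\lambda'}\|\pi_\lambda)=\psi(\lambda)-\psi(\lambda')-(\lambda-\lambda')\psi'(\lambda')=\tfrac12(\lambda-\lambda')^2\psi''(\xi)\tag{7}$$

for some $\xi$ between $\lambda$ and $\lambda'$. The environment kernels cancel in the likelihood ratio of a rollout, so the chain rule and Eq. (6) give Eq. (3). □

**One class.** Let $\Delta\le1$ and use $w=\min\{1/(2L),\ \sqrt{2\Delta/M}/(B(1-\lambda))\}$. Since $W\le BM$, Eq. (3) makes this update admissible. It either multiplies $1-\lambda$ by $1-1/(2L)$ or lowers it by $\sqrt{2\Delta/M}/B$. After $O(\sqrt{M/\Delta})$ updates, $1-\lambda\le1/M$ and the divergence to the teacher is at most $B^2/(2M)$. Pinsker's inequality gives success for large $M$. Proposition 3 supplies the matching lower bound.

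## B THE SEQUENTIAL TEST AND THE UPPER BOUNDS

We use Ville's inequality: a nonnegative supermartingale started at one ever reaches $a$ with probability at most $1/a$. Take $H\ge B$ and $z\ge1$. A turn adds at most $B$ to $W$, so $W\le2H$ throughout a stage.

**Proof of Lemma 2(a).** For $\xi\in[0,1]$, Taylor's theorem and Eq. (6) give

$$\mathbb E_q[e^{\xi x_t}\mid c_t]=e^{\xi\psi'(1)+\psi(1-\xi)}\le e^{B\xi^2v_t/2}.$$

Thus $\exp(\xi X-B\xi^2W/2)$ is a supermartingale under the teacher. Suppose the stage fails with $2^iz\le W+z<2^{i+1}z$. For $\xi=2^{-i/2}$ the exponent then exceeds $2Bz-Bz$, which has probability at most $e^{-Bz}=(\log H)^{-B}$. There are at most $1+\log_2(1+2H)$ values of $i$, and $B>7$. The union bound is at most $1/\log H$ for large $H$.

**Proof of Lemma 2(b).** Under $\pi_\lambda$, the conditional mean of $x_t$ is $\psi'(1)-\psi'(\lambda)\ge(1-\lambda)v_t/B$. The stage had not failed before its last turn, so its final values satisfy

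$$X\le2B\sqrt{z(W+z)}+B\le3B\sqrt{z(W+z)}.$$

Optional stopping and Jensen's inequality give

$$(1-\lambda)\,\mathbb E[W]/B\le\mathbb E[X]\le3B\sqrt{z(\mathbb E[W]+z)}.$$

If $\mathbb E[W]\ge z$, this yields $\mathbb E[W]\le18B^4z/(1-\lambda)^2$. If $\mathbb E[W]<z$, the bound is immediate.

**Proof of Lemma 2(c).** We have $\mathbb E_p[e^{-x_t}\mid c_t]=e^{-\psi'(1)}$, and $\psi'(1)\ge v_t/(2B)$ by Eqs. (6) and (7). Hence $\exp(-X+W/(2B))$ is a supermartingale under $p$. On passing, $W\ge H$ and $X\le2B\sqrt{z(2H+z)}\le H/(4B)$ for large $H$. The exponent is then at least $H/(4B)$, and Ville's inequality applies. □

**Proof of Proposition 1.** Take $H_0$ large enough that Lemma 2 applies to every stage and $\log H_{j+1}\ge2\log H_j$. The last stage cannot pass, because $W\le BM$, so every turn has a class.

*Admissibility.* While class $j$ is trained, the earlier stages still follow $p$. For $j\ge2$, Lemma 2(c) bounds the probability of reaching stage $j$ by $e^{-H_{j-1}/(4B)}=\rho_j$. For $j=1$ the bound $\rho_1=1$ is trivial. By Eq. (3) and Lemma 2(b), an update has divergence at most

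$$\frac B2\,w_j^2(1-\lambda_j)^2\,\rho_j\,\frac{18B^4\log\log H_j}{(1-\lambda_j^+)^2}\le36B^5\rho_j\,w_j^2\log\log H_j\le\Delta,$$

where we used $1-\lambda_j^+\ge(1-\lambda_j)/2$.

*Count.* Class $j$ takes at most $1+2L\log H_j+6B^{5/2}\sqrt{\rho_j}\,\Phi(H_j)/\sqrt\Delta$ updates. For $j\ge2$ we have $\sqrt{\rho_j}\,\Phi(H_j)\le1/\log H_j$. The bounds $\sum_j\log H_j\le2\log(2BM)$ and $\sum_j1/\log H_j\le2/\log H_1$ give the stated count.

*Accuracy.* At the end, $1-\lambda_j\le1/H_j$ for all $j\ge1$. Let $\lambda^\circ$ equal one on these classes and zero on class 0. Eq. (3) gives

$$\mathrm{KL}(P_\lambda\|P_{\lambda^\circ})\le B\sum_j1/H_j\le2B/H_1.$$

The policy $\pi_{\lambda^\circ}$ equals the teacher until a stage fails. Pinsker's inequality and Lemma 2(a) therefore bound the total variation to the teacher by $\sqrt{B/H_1}+2/\log H_1$. This is at most $\varepsilon$ for large $H_0$. □

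**Upper bounds of the theorems.** For fixed $K$, $H_1=\Theta(\log^{(2K-4)}M)$ tends to infinity, so Proposition 1 gives the upper bound of Theorem 1.

For Theorem 2, take the largest $K$ with $H_1\ge H_0$. Then $H_1<\exp\exp(H_0/(24B))$, a constant. For large $H_0$, the numbers $h_j=H_j/(48B)$ satisfy $h_1>1$, $h_{j+1}\ge\exp\exp h_j$, and $h_{K-1}\le M$. Hence $2(K-2)\le\log^*M$.

## C COST OF A RUN ON THE COIN ENVIRONMENT

Fix a class map and a successful run of $n$ admissible updates. Let $N_k(m)$ count the turns of class $k$ among the first $m$. All stopping times are at most $M$. An event is *decided at* a stopping time $\sigma$ if the first $\sigma$ turns determine it.

**Constants.** Here $\ell=\pm\log2$, so $\psi''\le\frac12$ on $\mathbb R$ and $\psi''\ge\frac25$ on $[0,1]$. By Eq. (7), the divergence of one turn lies between $\frac15(\lambda-\lambda')^2$ and $\frac14(\lambda-\lambda')^2$. On $[0,1]$, the derivative of $\pi_\lambda(1)$ lies between $0.3$ and $0.5$.

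**Change of measure.** Suppose $F$ is decided at $\sigma$ and $\sum_kN_k(\sigma)(\lambda_k-\lambda'_k)^2\le\zeta$ on $F$. Then

$$P_{\lambda'}(F)\ge e^{-\zeta/2}P_\lambda(F)^2.\tag{8}$$

To see this, let $Z_m$ be the likelihood ratio of $P_\lambda$ to $P_{\lambda'}$ on the first $m$ turns. Under $P_{\lambda'}$, the factor from a turn of class $k$ has conditional second moment

$$\exp\big(\psi(2\lambda_k-\lambda_k')-2\psi(\lambda_k)+\psi(\lambda_k')\big)\le e^{(\lambda_k-\lambda_k')^2/2}.$$

So $Z_m^2\exp(-\frac12\sum_kN_k(m)(\lambda_k-\lambda_k')^2)$ is a supermartingale. Cauchy–Schwarz gives $P_\lambda(F)=\mathbb E_{\lambda'}[Z_\sigma\mathbf 1_F]\le e^{\zeta/4}P_{\lambda'}(F)^{1/2}$.

**The run as a path.** Discard updates that do not move, and join the iterates $\lambda^0,\lambda^1,\dots$ by line segments. Parametrize the path by the time $u=\sum_k\lambda_k$ and write $P_u$ for its rollout law, which is continuous in $u$. The measure $\mu_k=d\lambda_k$ records the movement of class $k$, and $\sum_k\mu_k$ is Lebesgue measure.

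On the segment ending at $\lambda^i$, define the price $f_k(u)=2\sqrt{\mathbb E_{\lambda^i}N_k(M)}$. Admissibility gives $\sum_k(\lambda_k^i-\lambda_k^{i-1})^2\,\mathbb E_{\lambda^i}N_k(M)\le5\Delta$. By Cauchy–Schwarz, the cost of the run satisfies

$$\Lambda:=\sum_k\int f_k\,d\mu_k\le5n\sqrt{K\Delta}.\tag{9}$$

**Likely visits raise the price.** For every time $u$ and every $\nu>0$,

$$P_u\big(N_k(M)\ge\nu\big)\ge\alpha\ge4\Delta\quad\Longrightarrow\quad f_k(u)\ge\sqrt{\alpha\nu}.\tag{10}$$

Indeed, the divergence in Eq. (7) decreases as $\lambda$ moves toward $\lambda'$, so $\mathrm{KL}(P_{\lambda^i}\|P_u)\le\Delta$ on the segment ending at $\lambda^i$. For any two laws and any event,

$$\big(\sqrt{P(F)}-\sqrt{Q(F)}\big)^2\le\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q).\tag{11}$$

The event in Eq. (10) thus has probability at least $\alpha/4$ under $P_{\lambda^i}$, and $\mathbb E_{\lambda^i}N_k(M)\ge\alpha\nu/4$.

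**Price levels.** The function $G(\gamma)=\sum_k\mu_k\{f_k\ge\gamma\}$ is nonincreasing and has integral $\Lambda$ over $(0,\infty)$. We use two consequences.

- **(P)** Every interval $[\gamma_0,\gamma_1]$ with $0<\gamma_0<\gamma_1$ contains a level with $\gamma G(\gamma)\le\Lambda/\log(\gamma_1/\gamma_0)$. This holds for any nonnegative function with integral at most $\Lambda$.
- **(S)** If $G(\kappa2^i)\ge2^{-i}$ for $s$ distinct integers $i$, then $\Lambda\ge\kappa s/2$. This follows by integrating over the intervals $(\kappa2^{i-1},\kappa2^i]$.

## D CROSSINGS

Throughout this section $K\ge2$ and $0<\delta\le\frac12$. Given a time interval, let $D_k$ be the movement of $\lambda_k$ across it. Class $k$ is *frozen* for the interval and a stopping time $\sigma$ if $N_k(\sigma)D_k^2\le1$ on every rollout.

**Lemma 3** (One moving class)**.** *Let $i_0\ge0$ and $J$ be integers. Suppose all classes other than $k$ are frozen for an interval and $\sigma$, and $D_k\ge2^{-i_0}$. Suppose also that $P_{u_*}(N_k(\sigma)\ge4^{i_0+J})\ge\delta$ at an endpoint $u_*$ of the interval. Put $\beta=\frac12\delta^2e^{-(K+3)/2}$ and $\kappa=\frac12\sqrt{\beta\log J}$. If $4\Delta\le\beta$ and $J\ge J_0(K,\delta)$, then $G(\kappa2^i)\ge2^{-i}$ for at least $J/2$ integers $i\in(i_0,i_0+J]$.*

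*Proof.* Let $\mathcal I_i$ consist of the times in the interval with $|\lambda_k(u)-\lambda_k(u_*)|\in[2^{-i},2^{1-i}]$. Then $\mu_k(\mathcal I_i)=2^{-i}$. The event $\{N_k(\sigma)\ge4^i\}$ is decided at the earlier of $\sigma$ and the $4^i$-th turn of class $k$. Eq. (8) with $\zeta=K+3$ gives

$$P_u\big(N_k(\sigma)\ge4^i\big)\ge2\beta\qquad(u\in\mathcal I_i).$$

Let $\omega=\frac14\log J\ge1$. Call $i$ *cheap* if some $u\in\mathcal I_i$ has $P_u(N_k(\sigma)>\omega4^i)<\beta$. At such a time, $F_i=\{4^i\le N_k(\sigma)\le\omega4^i\}$ has probability at least $\beta$. Eq. (8) with $\zeta=4\omega+K$ then gives

$$P_{u_*}(F_i)\ge\beta^2e^{-K/2}J^{-1/2}.$$

A rollout belongs to at most $1+\log_4\omega$ of the events $F_i$. The number of cheap indices is therefore at most $\beta^{-2}e^{K/2}\sqrt J\,(1+\log_4\omega)$, which is at most $J/2$ for large $J$. For every other index, Eq. (10) gives $f_k\ge\sqrt{\beta\omega}\,2^i=\kappa2^i$ throughout $\mathcal I_i$. □

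**Crossings.** An *$(r,A,\delta)$-crossing* consists of an interval $[u_0,u_1]$, a stopping time $\sigma$, and an event $F$ decided at $\sigma$, such that at most $r$ classes are not frozen and

$$P_{u_0}(F)\le e^{-A},\qquad P_{u_1}(F)\ge\delta.$$

Write $I_k(m)=N_k(m)D_k^2$. By Eq. (8), the event $F\cap\{\sum_kI_k(\sigma)\le A\}$ has probability at most $e^{-A/4}$ at $u_1$. Whenever $e^{-A/4}\le\delta/2$, it follows that

$$P_{u_1}\big(\max_kI_k(\sigma)>A/K\big)\ge\delta/2.\tag{12}$$

**Lemma 4** (Removing a class)**.** *Suppose an $(r,A,\delta)$-crossing exists and*

$$\log A>2K/\delta,\qquad\log A\ge256\Lambda^2,\qquad4\Delta\log A\le1.$$

*Then $r\ge1$, and an $(r-1,\ \log\log A,\ \delta/(2K))$-crossing exists.*

*Proof.* The first condition implies $\log A>8$, $\sqrt A\le A/K$, and $e^{-A/4}\le\delta/2$. Let $\alpha=1/\log A$. The function

$$\tilde G(\gamma)=\sum_{k:D_k>0}D_k^{-1}\mu_k\{u\in[u_0,u_1]:D_kf_k(u)\ge\gamma\}$$

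has integral at most $\Lambda$. Apply (P) to the levels $\gamma=\sqrt{\alpha T}$ with $4\le T\le\sqrt A$, whose logarithmic range is at least $\frac18\log A$. This gives a $T$ with

$$\tilde G\big(\sqrt{\alpha T}\big)\le\frac{8\Lambda}{\sqrt{T\log A}}\le\frac1{2\sqrt T}.$$

Let $\sigma'$ be the earlier of $\sigma$ and the first $m$ with $\max_kI_k(m)\ge T$. The increments of $I_k$ are at most one, so $I_k(\sigma')\le2T$. By Eq. (12), for some $k$ the event $F'=\{I_k(\sigma')\ge T\}$ has $P_{u_1}(F')\ge\delta/(2K)>\alpha$. Since $T>1$, class $k$ is not frozen, so $r\ge1$.

On $U=\{u\in[u_0,u_1]:P_u(F')>\alpha\}$, Eq. (10) gives $D_kf_k\ge\sqrt{\alpha T}$. Hence $\mu_k(U)\le D_k/(2\sqrt T)<D_k$, and $U$ is not the whole interval. Let $u_0'$ be the last time of the interval outside $U$. Then $P_{u_0'}(F')\le\alpha=e^{-\log\log A}$.

Across $[u_0',u_1]$, class $k$ moves by at most $D_k/(2\sqrt T)$. Since $I_k(\sigma')\le2T$, it is frozen for this interval and $\sigma'$. Classes that were frozen remain frozen. Thus $[u_0',u_1]$, $\sigma'$, and $F'$ form the required crossing. □

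**Lemma 5** (Cost of a crossing)**.** *Fix $K$, $\delta$, and $r\ge1$. Let $A$ be large enough and $\Delta$ small enough in terms of these, and assume $4\Delta\log A\le1$ if $r\ge2$. Then an $(r,A,\delta)$-crossing forces $\Lambda\ge c\,\Phi(\log^{(2r-2)}A)$, where $c=c(K,\delta,r)>0$.*

*Proof.* For $r=1$, the event in Eq. (12) can only involve the one class $k$ that is not frozen. Apply Lemma 3 at $u_*=u_1$, with $\delta/2$ in place of $\delta$ and

$$i_0=\lceil\log_2(1/D_k)\rceil,\qquad J=\lfloor\log_4(A/K)\rfloor-1.$$

These satisfy $4^{i_0+J}\le A/(KD_k^2)$. Then (S) gives $\Lambda=\Omega(J\sqrt{\log J})=\Omega(\Phi(A))$.

For $r\ge2$, if $\Lambda>\sqrt{\log A}/16$ the claim holds for large $A$. Otherwise apply Lemma 4 and induct on $r$. □

## E PROOFS OF THE LOWER BOUNDS

**Any number of classes.** The cap gives $1-\lambda_k\ge2^{-n}$, so at the end every conditional probability of a one is at most $\frac23-0.3\cdot2^{-n}$. If $0.3\cdot2^{-n}\ge2M^{-1/3}$, domination by a binomial and Hoeffding's inequality bound the reward by $e^{-2M^{1/3}}$. Success therefore requires $n\ge\frac13\log_2M-3$.

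By Eq. (11), an update changes $\sqrt\eta$ by at most $\sqrt\Delta$. The reward rises from $o(1)$ to at least $\frac12$, so $n=\Omega(\Delta^{-1/2})$. This proves the first claim of Proposition 2 and the lower bound on $n^\star_\infty$.

**A class frozen for the whole run.** For an integer $\sigma\in[\sqrt M,M]$ and large $M$, the event $\{S_\sigma\ge\sigma/2\}$ contains $\{R=1\}$. Its probability is at most $e^{-\sigma/18}$ at the start and at least $\frac12$ at the end. If some class is frozen for the whole run and such a $\sigma$, we obtain a $(K-1,\sqrt M/18,\frac12)$-crossing.

**The first crossing.** Suppose $M$ is large and

$$3\le K<\log M,\qquad4\Delta\log M\le1,\qquad\Lambda\le\tfrac18\sqrt{(\log M)/K}.\tag{13}$$

We claim that there is a $(K-1,\sqrt M/18,\frac12)$-crossing or a $(K-2,\log\log M,1/K)$-crossing.

Let $\alpha=1/\log M$. By (P), some $T\in[\sqrt M,M]$ has

$$G\big(\sqrt{\alpha T/K}\big)\le4\Lambda\sqrt{K/(T\log M)}\le1/(2\sqrt T).$$

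Set $\sigma=\lceil T\rceil$, $F_k=\{N_k(\sigma)\ge T/K\}$, and $U_k=\{u:P_u(F_k)>\alpha\}$. Eq. (10) gives $\mu_k(U_k)\le1/(2\sqrt T)$. Class $k$ is therefore frozen for $\sigma$ on any interval whose interior lies in $U_k$. If some $U_k$ is the whole run, the first alternative holds.

Otherwise each class $k$ has a first time outside $U_k$. Let $u_1$ be the latest of these times, attained by class $j$, so that $[0,u_1)\subseteq U_j$. The events $F_k$ cover all rollouts, so some $k$ has $P_{u_1}(F_k)\ge1/K>\alpha$. Then $u_1\in U_k$, so $k\ne j$, and there is a last time $u_0<u_1$ outside $U_k$. Both $j$ and $k$ are frozen on $[u_0,u_1]$, and $P_{u_0}(F_k)\le\alpha$. This is the second alternative.

**Proposition 2 for $K\ge3$.** If $4\Delta\log M>1$, then $\Phi(\log^{(2K-4)}M)/\sqrt\Delta\le\log M$ for large $M$, and the bound from the cap suffices. Otherwise, by Eq. (9), it is enough to show $\Lambda=\Omega(\Phi(\log^{(2K-4)}M))$. This is immediate if the last condition of Eq. (13) fails. If it holds, Lemma 5 applied to the two alternatives gives

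$$\Lambda\ge c\,\Phi\big(\log^{(2K-4)}(\sqrt M/18)\big)\qquad\text{or}\qquad\Lambda\ge c\,\Phi\big(\log^{(2K-6)}\log\log M\big).$$

Both have the required order.

**Proposition 2 for $K=2$.** We show $\Lambda=\Omega(\Phi(M))$. Put $g=\sqrt{\log\log M}$. We may assume $\Lambda\le g\log M$ and that $\Delta$ is below a small absolute constant. If one class moves by at most $M^{-0.3}$ in total, it is frozen for $\sigma=\lceil\sqrt M\rceil$, and Lemma 5 with $r=1$ finishes the proof. So assume that both classes move farther.

*The path is close to a staircase.* By (P), some $T\in[M^{0.9},M]$ has

$$G(\gamma)\le50g/\sqrt T\le\xi,\qquad\text{where }\gamma=\sqrt{T/6},\quad\xi=50gM^{-0.45}.$$

Let $\sigma=\lceil T\rceil$ and $h(u)=P_u(N_1(\sigma)\ge\sigma/2)$. By Eq. (10), $f_1\ge\gamma$ where $h\ge\frac13$, and $f_2\ge\gamma$ where $h\le\frac23$. Pinsker's inequality on the first $\sigma$ turns gives $|h(u)-h(u')|\le\sqrt T\,|u-u'|$.

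Cut the run into pieces of alternating type. A piece of type 2 lasts until $h$ falls to $\frac13$, and a piece of type 1 lasts until $h$ rises to $\frac23$. Start with type 2 if $h(0)\ge\frac12$ and with type 1 otherwise. The last piece ends with the run. Each class moves by at most $G(\gamma)\le\xi$ in total on the pieces of the other type.

Every piece except the first and last spends time at least $1/(3\sqrt T)$ in $\{\frac13\le h\le\frac23\}$, a set of measure at most $G(\gamma)$. There are therefore at most $\nu=2+150g$ pieces. Each type has a piece of duration at least $(M^{-0.3}-\xi)/\nu\ge M^{-1/3}$.

*Most scales have a corner.* Let $J=\lfloor\sqrt{\log M}\rfloor$, and let $i_0$ range over the multiples of $2J$ with

$$\tfrac13\log_2M+1\le i_0\le\tfrac25\log_2M-2J.$$

For a given $i_0$, call a piece *long* if its duration is at least $2^{1-i_0}$ and *short* if it is at most $2^{-i_0-2J}$. A piece is neither for at most two values of $i_0$. Hence $\Omega((\log M)/J)$ values of $i_0$ make every piece long or short.

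Fix such a value. Both types have long pieces, so some two long pieces of different types have only short pieces between them. Let $u_*$ be the end of the earlier one, and let $\sigma'=2\cdot4^{i_0+J}\le M$. Some class $k$ has $P_{u_*}(N_k(\sigma')\ge4^{i_0+J})\ge\frac12$.

Take the smallest interval that contains $u_*$ and whichever of the two long pieces has type $k$. The time $u_*$ is one of its endpoints. Across it, class $k$ moves by at least $2^{1-i_0}-\xi\ge2^{-i_0}$. The other class moves by at most $\nu2^{-i_0-2J}+\xi$, and it is frozen for $\sigma'$ because

$$\sigma'\big(\nu2^{-i_0-2J}+\xi\big)^2\le2\big(\nu2^{-J}+\xi M^{0.4}\big)^2=o(1).$$

*Summing over scales.* Lemma 3 supplies at least $J/2$ indices in $(i_0,i_0+J]$, with the same $\kappa=\Omega(g)$ for every $i_0$. These ranges are disjoint, so there are $\Omega(\log M)$ indices in all. By (S), $\Lambda=\Omega(g\log M)$. This completes Proposition 2, and with it the lower bound of Theorem 1 for $K\ge2$. □

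**Necessity in Theorem 2.** Suppose $n^\star_K\le C\log M$ at $\Delta=(\log M)^{-2}$. We may assume $K\le\log^*M$ and, by adding empty classes, $K\ge3$. Eq. (9) gives $\Lambda\le5C\sqrt K$, so Eq. (13) holds for large $M$. Either alternative of the first crossing is a $(K-1,\log\log M,1/K)$-crossing.

After $j$ applications of Lemma 4, the parameters are $\big(K-1-j,\ \log^{(2j+2)}M,\ K^{-1}(2K)^{-j}\big)$. The hypotheses of that lemma cannot hold when $r=0$, and its third hypothesis holds throughout. One of the first two therefore fails for some $j\le K-1$, which gives

$$\log^{(2j+3)}M\le(2K)^{K+1}+6400C^2K.$$

Hence $\log^*M\le2K+\log^*K+O(1)$. □

**Proof of Proposition 3.** Let $k(m)$ be the class of turn $m$. Set $\bar\lambda=M^{-1}\sum_m\mathbb E_{\rm unif}[\lambda_{k(m)}]$, where the expectation is over uniform tokens. Under every iterate, the law of at most $b$ consecutive tokens has density between $(2/3)^b$ and $(4/3)^b$ with respect to the uniform law. By Jensen's inequality, each update satisfies

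$$\Delta\ge\tfrac15\sum_m\mathbb E_{\lambda^+}\big[(\lambda^+_{k(m)}-\lambda_{k(m)})^2\big]\ge\tfrac15(2/3)^bM(\bar\lambda^+-\bar\lambda)^2.$$

Under the final policy, write $S_M-M/3=Y+Z$, where $Y=\sum_m(\pi_{\lambda_{k(m)}}(1)-\frac13)$. Then $0\le Y\le\frac12\sum_m\lambda_{k(m)}$, and $Z$ is a sum of martingale differences with $\mathbb E|Z|\le\sqrt M/2$. Success gives $\mathbb E(S_M-M/3)_+\ge M/12$, so

$$(4/3)^bM\bar\lambda\ge2\,\mathbb E[Y]\ge M/6-\sqrt M\ge M/7$$

for large $M$. Thus $\bar\lambda$ must rise from zero to at least $(3/4)^b/7$, in steps of at most $\sqrt{5(3/2)^b\Delta/M}$. □

## F LIMITATIONS

The results count exact updates of the form in Eq. (2). They do not count rollouts, and they do not cover the residual reinforcement step of TACT. As in the analysis of TACT, an update applies to every state of a class, including states absent from the batch. A student that mixes two sets of logits with one coefficient per class realizes this exactly, while a shared network does so only as far as it generalizes within classes. STAIR also needs the logits of the initial student, and its later classes are trained while they are rarely visited.

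Eq. (1) is stronger than a clip on the sampled signal, and the constants of the upper bound grow exponentially in $L$. The separations are asymptotic in the horizon. We report no experiments and claim no gain at horizons of a few dozen turns.
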